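\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\FW}{\ensuremath{\mathsf{FPT}=\mathsf{W}[1]}}
\newcommand{\problem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{.96\linewidth}\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\par\medskip}

\title{On Choosing Committees with Outliers in One-Dimensional Elections:\\ Quasi-Polynomial Algorithms and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Misra and Narahari showed that choosing an optimal committee from approval votes becomes \NP-hard once some votes may be discarded as outliers. We study their problem for one-dimensional electorates. For the minisum, disapproval and net disapproval rules, we give an exact algorithm running in time $2^{O(\log^7N)}$ when the $N$ voters and candidates are given as intervals and approval means intersection. This covers candidate-interval and voter-interval elections.

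For minisum on candidate-interval elections, we prove that no polynomial time algorithm exists unless \FW. Under the Satisfiability Hypothesis (SH), even time $2^{O(\log^{2-\delta}N)}$ is impossible for every $\delta>0$. So under SH the problem is \NP-intermediate: it is neither in $\mathsf P$ nor \NP-hard. We prove the same bounds for \textsc{Minimum Bisection} on interval graphs. Finally, when the seats are divided between two types of candidates, all three rules are \NP-intermediate under SH on voter-interval elections.
\end{abstract}

\section{Introduction}

In an approval election each of $n$ voters names a subset of the $m$ candidates, and we must choose a committee of a prescribed size. Many rules charge the committee some amount for each vote and minimize the total. Dey, Misra and Narahari~\cite{DMN} proposed to let the rule ignore a limited number of votes, so that a few eccentric ballots cannot hide a good consensus among the rest. They showed that this turns three easy rules into \NP-hard ones, and that most natural parameters do not help.

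\paragraph{Motivation} Their reductions write an arbitrary graph into the ballots. The idea of an outlier is most convincing, however, when the electorate has a shape, for instance when opinions lie along a left-to-right axis. Such structure makes many hard committee rules easy, and it is natural to ask whether it also removes the difficulty of choosing outliers. For the minisum rule the answer turns out to be unusual. Under a standard hypothesis, the axis removes \NP-hardness but does not give a polynomial time algorithm.

\paragraph{Our Framework} An election is \emph{candidate-interval} (CI) if the candidates can be ordered so that every vote is an interval. It is \emph{voter-interval} (VI) if the voters can be ordered so that the supporters of every candidate form an interval~\cite{EL}. Both are special cases of \emph{voter-candidate-interval} (VCI) elections~\cite{GBSF}. There, voters and candidates are intervals of the real line, and a voter approves the candidates that she intersects.

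Our lower bounds assume either $\mathsf{FPT}\ne\mathsf W[1]$ or the Satisfiability Hypothesis (SH) of Stearns and Hunt~\cite{SH}, which we recall in Section~\ref{sec:prelim}. A problem in \NP{} is \emph{\NP-intermediate} if it is neither in $\mathsf P$ nor \NP-hard.

\subsection{Our Contributions}

We consider the three rules of~\cite{DMN}. The score $s(X,S)$ of a committee $X$ for a vote $S$ is $|X\triangle S|$ for \emph{minisum}, $|X\setminus S|$ for \emph{disapproval}, and $|X\setminus S|-|X\cap S|$ for \emph{net disapproval}.

\problem{$s$-Outliers}{Votes $S_1,\dots,S_n$ over $m$ candidates, and integers $m^*$, $n^*$ and $t$.}{Are there a committee $X$ of size $m^*$ and a set $V^*$ of at least $n^*$ voters with $\sum_{i\in V^*}s(X,S_i)\le t$?}

In the version \emph{with a quota}, the candidates are of two types and the input prescribes the number of seats for each type. We write $N=m+n$. Our first result is an exact algorithm.

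\begin{theorem}\label{thm:alg}
For each of the three rules, with or without a quota, $s$-\textsc{Outliers} can be solved deterministically in time $2^{O(\log^7N)}$ on CI elections, on VI elections, and on VCI elections given with their intervals.
\end{theorem}

Our second result says that superpolynomial time is needed.

\begin{theorem}\label{thm:minisum}
\textsc{Minisum-Outliers} on CI elections has no polynomial time algorithm unless \FW. Under SH it has no $2^{O(\log^{2-\delta}N)}$ time algorithm for any $\delta>0$, and it is \NP-intermediate.
\end{theorem}

One quota is enough to put all three rules in this position.

\begin{theorem}\label{thm:quota}
For each of the three rules, $s$-\textsc{Outliers} with a quota on VI elections has no polynomial time algorithm unless \FW. Under SH it is \NP-intermediate.
\end{theorem}

Our methods also classify a classical graph problem. In \textsc{Minimum Bisection} we must split the vertices of an unweighted graph into two equal halves while cutting at most a given number of edges.

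\begin{theorem}\label{thm:bisection}
\textsc{Minimum Bisection} on interval graphs with $N$ vertices can be solved in time $2^{O(\log^7N)}$. It has no polynomial time algorithm unless \FW. Under SH it has no $2^{O(\log^{2-\delta}N)}$ time algorithm for any $\delta>0$, and it is \NP-intermediate.
\end{theorem}

The upper and lower bounds come from the same arithmetic. Through its binary digits, one exact budget can enforce about $\log N$ separate constraints of the form ``choose one of these options''. This is enough to encode cliques of logarithmic size. Conversely, among somewhat more than $\log N$ numbers of size at most $N$, two subsets have the same sum. We use such coincidences to move resources between distant parts of the axis. It follows that an optimal solution has a strong stability property once the axis is cut at $O(\log^2N)$ places. An iteration guided by a few guessed counts then converges to an exact optimum.

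\subsection{Related Work}

The outlier problem is due to~\cite{DMN}. Its analogue for strings, where there is no committee size, was studied in~\cite{BLL}. Without outliers, one-dimensional structure gives polynomial time algorithms for minimax approval voting~\cite{LG} and for Thiele rules~\cite{Pet,ALSV}. Bribery problems can remain hard in such elections~\cite{KBFKK}. We know of no earlier work on outliers in these domains.

The closest earlier work concerns dense subgraphs. \textsc{Disapproval-Outliers} on CI elections asks for a densest subgraph of a convex bipartite graph, with one budget for each side. Questions of this kind for interval graphs go back to Corneil and Perl~\cite{CP}, and Nonner~\cite{Non} gave an approximation scheme. Alimi, M\"omke, Popa and Ruderer~\cite{AMPR} recently gave approximation schemes for such problems on convex bipartite and interval graphs, and left their \NP-hardness open. Minisum and bisection have an additional feature: a longer interval need not be a better choice than a shorter one that it contains. Our algorithm therefore allows arbitrary weights, and Theorems~\ref{thm:minisum} and~\ref{thm:bisection} exploit this feature. For comparison, \textsc{Minimum Bisection} is \NP-hard on unit disk graphs~\cite{DM}, and \textsc{Maximum Cut} is \NP-hard on interval graphs~\cite{ABMR}.

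Familiar problems of quasi-polynomial complexity, such as computing the VC-dimension, have solutions of logarithmic size~\cite{PY}. Ours have no such bound.

We borrow several standard tools: uncrossing of supermodular functions, pipage rounding~\cite{AS}, and the expansion of Monge matrices into step matrices~\cite{RW}. Guessing a little information in order to linearize a quadratic objective goes back at least to Arora, Karger and Karpinski~\cite{AKK}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Approval Voting} Votes may be repeated and may be empty. An order witnessing CI or VI, and an interval representation of an interval graph, can be found in polynomial time~\cite{BL}. We write $[r]=\{1,\dots,r\}$ and $a_+=\max(a,0)$. For a vector $d$, its positive and negative parts are $d^+$ and $d^-$, so that $d=d^+-d^-$ and $|d|=d^++d^-$. For a set $G$ of coordinates, $d(G)$ is the sum of $d$ over $G$, and $d_G$ agrees with $d$ on $G$ and is zero elsewhere. Logarithms are binary.

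\paragraph{Algorithmic Terminology} \textsc{Clique} asks whether a graph with $\nu$ vertices has a clique of size $k$. We assume $2\le k\le\nu$. An algorithm with running time $f(k)\nu^{O(1)}$, for a computable $f$, would imply \FW{}~\cite{DF}. We use SH in the following equivalent form~\cite[Lemma 2.1]{MIT}: for no $\delta>0$ can 3-SAT with $L$ clauses be solved in time $2^{O(L^{1-\delta})}$. The recent refutations of the Exponential Time Hypothesis are consistent with SH; see~\cite{MIT}.

\section{Hardness Results}

We pass through the following problem.

\problem{Threshold Selection}{Points $1,\dots,P$, a budget $\kappa\le P$, a target, and a list of \emph{tests} $(I,\theta)$, where $I\subseteq[P]$ is a nonempty interval and $\theta\in\{0,\dots,|I|\}$.}{Is there a set $X$ of $\kappa$ points whose value $\sum_{(I,\theta)}(|X\cap I|-\theta)_+$ reaches the target?}

We need two preparations. First, call $\phi:[\nu]^2\to\mathbb Z$ \emph{Monge} if
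\[c_{ab}:=\phi(a,b)-\phi(a-1,b)-\phi(a,b+1)+\phi(a-1,b+1)\ge0\qquad(a>1,\ b<\nu).\]
For $\phi(a,b)=-ab$ all these coefficients are $1$. Hence $\psi(a,b)-2ab$ is Monge whenever $\psi$ takes at most two values, differing by one. Telescoping gives
\[\phi(x,y)=\sum_{a,b}c_{ab}\ind{x\ge a}\ind{y\le b}+\phi(1,y)+\phi(x,\nu)-\phi(1,\nu).\]
Suppose that $F(z_1,\dots,z_r)$ is a sum of integer functions of one variable and of Monge functions of pairs $(z_i,z_j)$ with $i<j$. Then for a suitable constant $C$,
\begin{equation}\label{eq:monge}
F(z)+C=\sum_{i<j}\sum_{a,b}c^{ij}_{ab}\ind{z_i\ge a}\ind{z_j\le b}+\sum_{i,a}c^i_a\ind{z_i=a},
\end{equation}
where all coefficients are nonnegative integers.

Second, we represent $z\in[\nu]^r$ by a set of points. For $i\in[r]$ and $a\in[\nu]$, create a \emph{chunk} $C_{i,a}$ of $s_i=2^r+2^{i-1}$ consecutive points. Place the chunks in lexicographic order. Put
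\[\kappa=\sum_is_i=(r+1)2^r-1,\qquad X_z=\bigcup_iC_{i,z_i}.\]

\begin{lemma}\label{lem:chunks}
Every union of chunks with exactly $\kappa$ points is of the form $X_z$.
\end{lemma}
\begin{proof}
Each chunk has more than $2^r$ points, so the union has $q\le r$ chunks. Reducing modulo $2^r$, we get $q$ numbers of the form $2^{i-1}$ whose sum is congruent to $2^r-1$. This sum has at least $r$ ones in binary. A sum of $q$ powers of two has at most $q$ ones, with equality only if the powers are distinct. So $q=r$ and every $i$ occurs once.
\end{proof}

\begin{lemma}\label{lem:clique}
\textsc{Clique} reduces to \textsc{Threshold Selection} in time $2^{O(k)}\nu^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\psi(a,b)$ be $1$ if $ab$ is an edge and $0$ otherwise. Take $r=2k$ variables, put $\delta_j=z_j+z_{k+j}-\nu-1$ for $j\in[k]$, and define
\[F(z)=\sum_{i<j\le k}\bigl(\psi(z_i,z_j)-2z_i\delta_j\bigr)-2k\nu\sum_{j\le k}\delta_j^2.\]
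We have $|2\delta_j\sum_{i<j}z_i|\le2k\nu\delta_j^2$. Thus $F(z)\le\sum_{i<j\le k}\psi(z_i,z_j)$, with equality when all $\delta_j$ vanish. So $\max F\ge\binom k2$ exactly when there is a clique of size $k$.

After expanding $F$, the terms in two variables are $\psi(z_i,z_j)-2z_iz_j$ and negative multiples of products. They are all Monge. So \eqref{eq:monge} holds, with coefficients polynomial in $\nu$.

Take the chunks and the budget defined above. Add $c^i_a$ copies of the test $(C_{i,a},s_i-1)$. Add $c^{ij}_{ab}$ copies of the test that runs from the first point of $C_{i,a}$ to the last point of $C_{j,b}$ and has threshold $s_i+s_{i+1}+\dots+s_j-1$. On $X_z$ these two tests have values $\ind{z_i=a}$ and $\ind{z_i\ge a}\ind{z_j\le b}$. The total so far is therefore $F(z)+C$.

Let $W$ be one more than $\kappa$ times the number of tests so far. For each chunk, add $Ws_i$ further copies of $(C_{i,a},s_i-1)$. These pay $W$ for each point of $X$ that lies in a fully chosen chunk. A union of chunks of size $\kappa$ thus has value at least $W\kappa$, and every other set of size $\kappa$ has a smaller value. By Lemma~\ref{lem:chunks}, the optimum is $W\kappa+C+\max F$.
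\end{proof}

\begin{lemma}\label{lem:election}
\textsc{Threshold Selection} reduces in polynomial time to \textsc{Minisum-Outliers} on CI elections.
\end{lemma}
\begin{proof}
The $P$ points become candidates. After each of them insert a \emph{pad}, consisting of $P$ \emph{good} candidates, then $2P$ \emph{bad} ones, then $P$ good ones. The \emph{excess} of a set is its number of good candidates minus its number of bad ones. A pad has excess zero, and its prefixes have every excess from $-P$ to $P$. Set $m^*=\kappa+2P^2$.

Let $\tau$ be the number of tests and put $D=2\tau+1$. The votes are as follows.
\begin{itemize}
\item For each test $(I,\theta)$, one vote runs from the first point of $I$ to its last point. It continues through a prefix of the next pad with excess $|I|-2\theta$.
\item Each point receives $D$ singleton votes, and each good candidate receives $2D$.
\item Let $n^*$ be the number of votes so far. There are $n^*$ further votes, all empty.
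\end{itemize}
This election is CI. Write $\sigma_X(S)=2|X\cap S|-|S|$, so that $|X\triangle S|=m^*-\sigma_X(S)$. Scores are nonnegative, so it is optimal to keep exactly $n^*$ votes. The best choice keeps all votes with $\sigma_X(S)>0$ and fills up with empty ones. The score of $X$ is therefore
\begin{equation}\label{eq:score}
n^*m^*-\sum_S\sigma_X(S)_+.
\end{equation}

Call $X$ \emph{regular} if it contains all good candidates and no bad ones. If $X$ contains a bad candidate, we can exchange it for a good candidate or a point. If $X$ has no bad candidate but misses a good one, we can exchange a point for that good candidate. Either exchange gains at least $D$ in the sum in \eqref{eq:score} from the singleton votes, and loses at most $2\tau$ from the others. So every optimal committee is regular.

A regular committee contains exactly $\kappa$ points. The singleton votes contribute the constant $D\kappa+4DP^2$. The vote for $(I,\theta)$ has
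\[\sigma_X=(2|X\cap I|-|I|)+(|I|-2\theta)=2(|X\cap I|-\theta).\]
Hence the optimal score is a known constant minus twice the optimum of the given instance.
\end{proof}

\begin{lemma}\label{lem:bisection}
\textsc{Threshold Selection} reduces in polynomial time to \textsc{Minimum Bisection} on interval graphs.
\end{lemma}
\begin{proof}
Start from the election of Lemma~\ref{lem:election}, with its candidates numbered $1,\dots,m$ along the axis. By \eqref{eq:score}, we must maximize $\sum_Sy(S)_+$ over the vectors $y\in\{\pm1\}^m$ with sum $\mu=2m^*-m$.

We first make the objective symmetric. Put $H=m+1$. Add a run $A_1$ of $H$ points on the left. On the right add a run $A_2$ of $H$ points, followed by a run $A_3$ of $2H+\mu$ points. The total number $Q$ of points is even. For each nonempty vote $S=[a,b]$ take the three intervals
\[S,\qquad A_1\cup[1,b],\qquad [a,m]\cup A_2.\]
Also take $W$ copies of each $A_j$, where $W$ is the total size of the previous intervals. Consider maximizing $\Gamma(y)=\sum_J|y(J)|$, summed over all these intervals, over the sign vectors $y$ with sum zero.

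A sign vector that is not constant on some $A_j$ loses at least $2W$ there. So an optimal $y$ is constant on each $A_j$, and we may assume that it is $-1$ on $A_3$. Since $m<2H+\mu$, it is $+1$ on $A_1$ and $A_2$, and $y([m])=\mu$. The three intervals for $S$ then contribute
\[|y(S)|+y(S)+\mu+2H=2y(S)_++\mu+2H.\]
It thus suffices to compare the optimum $\Gamma^*$ with a given integer $\Gamma_0$. By doubling the family, we may assume that the number $h$ of intervals is even. Let $\Sigma=\sum_J|J|$.

Replace each point by $T=4h^2$ pairwise disjoint tiny intervals. Replace each $J$ by an interval that covers exactly the tiny intervals of its points. Let $\beta$ be the size of a minimum bisection of the resulting interval graph. We claim that
\[\tfrac T2(\Sigma-\Gamma^*)-\tfrac12h^2\ \le\ \beta\ \le\ \tfrac T2(\Sigma-\Gamma^*)+h^2.\]
For the upper bound, place the tiny intervals according to an optimal $y$, and place each $J$ with the majority of its tiny intervals. This cuts at most $\frac T2(\Sigma-\Gamma^*)+\binom h2$ edges. Balance is restored by moving at most $h/2$ tiny intervals, each of degree at most $h$.

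For the lower bound, take a minimum bisection and move at most $h/2$ tiny intervals so that the tiny intervals are split evenly. Let $y_p\in[-1,1]$ be the average sign of the tiny intervals of point $p$. Each $J$ now has at least $\frac T2(|J|-|y(J)|)$ cut edges to tiny intervals. The function $\Gamma$ is convex. Since $Q$ is even, the vertices of the polytope $\{y\in[-1,1]^Q:\sum_py_p=0\}$ are sign vectors. So $\Gamma(y)\le\Gamma^*$, which proves the claim.

As $T/2=2h^2$, we have $\Gamma^*\ge\Gamma_0$ if and only if $\beta\le2h^2(\Sigma-\Gamma_0)+h^2$.
\end{proof}

The next reduction uses only two different thresholds. We give it in the appendix.

\begin{lemma}\label{lem:quota}
For each of the three rules, \textsc{Clique} reduces in time $2^{O(k^2)}\nu^{O(1)}$ to $s$-\textsc{Outliers} with a quota on VI elections.
\end{lemma}

\section{Algorithmic Results}

We solve a common generalization of our problems. Fix a number $c$ of colors; constants in this section may depend on $c$. There is a set $U$ of $N$ \emph{items}. Item $u$ has an interval $[l_u,r_u]$, a color $\chi(u)\in[c]$ and a rational weight $w_u$. We are also given a symmetric matrix $B\in\{0,1\}^{c\times c}$. Put $M_{uv}=B_{\chi(u)\chi(v)}$ if the intervals of $u$ and $v$ meet, which includes the case $u=v$. Otherwise put $M_{uv}=0$. Write
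\[M(x,y)=x^{\mathsf T}My,\qquad f(x)=w\cdot x+\tfrac12M(x,x).\]

\problem{Interval Selection}{Items and a matrix as above, and an integer budget for each color.}{Which $x\in\{0,1\}^U$ maximizes $f$ among those that meet every budget exactly?}

\begin{theorem}\label{thm:general}
For fixed $c$, \textsc{Interval Selection} can be solved deterministically in time $2^{O(\log^7N)}$ times a polynomial in the input length.
\end{theorem}

Without changing the intersections, we may assume that the endpoints are the distinct integers $1,\dots,2N$. Fix an optimal solution $x^*$ and put $g=w+Mx^*$. The \emph{loss} of a vector $p$ is
\[\ell(p)=f(x^*)-f(x^*+p)=-g\cdot p-\tfrac12M(p,p).\]
It satisfies
\begin{equation}\label{eq:add}
\ell(p+q)=\ell(p)+\ell(q)-M(p,q).
\end{equation}
We call $p$ a \emph{move} if $x^*+p\in[0,1]^U$ and $p$ sums to zero on each color. An integral move is a \emph{swap}.

\begin{lemma}\label{lem:move}
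Every move has nonnegative loss.
\end{lemma}
\begin{proof}
If $x^*+p$ has a fractional coordinate $u$, it has another one $v$ of the same color. The function $f$ is convex in the direction that raises $u$ and lowers $v$ equally, because $M_{uu}+M_{vv}-2M_{uv}\ge0$. So we can make one of these coordinates integral without decreasing $f$. Repeating this gives a feasible integral vector, whose value is at most $f(x^*)$.
\end{proof}

\subsection{The Structure of an Optimal Solution}

A \emph{range} is a set $R$ of consecutive integers in $[2N]$. We sort the items with an endpoint in $R$ into \emph{groups} of three kinds.
\begin{itemize}
\item The \emph{inner} group consists of the items with both endpoints in $R$.
\item For each color, an \emph{incoming} group consists of the items of that color that start before $R$ and end in $R$.
\item For each color, an \emph{outgoing} group consists of the items of that color that start in $R$ and end after $R$.
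\end{itemize}
Incoming and outgoing groups are \emph{side groups}. The items of a side group have one color and pairwise meet. So a swap $d$ supported on a side group has $M(d,d)=0$ and $\ell(d)=-g\cdot d$. Two groups of $R$ are \emph{opposed} if they are of different kinds. Each group is opposed to at most $2c$ others.

Put $\rho=\lceil c\log(N+1)\rceil+2$ and $K=16\rho$, and define
\[\Psi(d,e)=M(d^+,e^+)+M(d^-,e^-).\]

\begin{definition}
A range is \emph{calm} if $\Psi(d,e)\le K(\ell(d)+\ell(e))$ for all swaps $d$ and $e$ supported on two opposed groups of the range.
\end{definition}

In a calm range, two cheap swaps cannot interact much. The next lemma is the main step.

\begin{lemma}\label{lem:calm}
A family of pairwise disjoint ranges, none of them calm, has $O(\log^2N)$ members.
\end{lemma}
\begin{proof}
Number the ranges $R_j$ from left to right, and choose a violating pair $(d_j,e_j)$ for each. Order each pair so that its kinds are (incoming, inner), (incoming, outgoing) or (inner, outgoing). Then all items of $d_j$ end in $R_j$, and all items of $e_j$ start in $R_j$.

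The number $\Psi(d_j,e_j)$ is an integer between $1$ and $N^2$. Classify the indices by $\lfloor\log\Psi(d_j,e_j)\rfloor$, by the kinds of the two groups, and by the colors of those that are side groups. There are $O(\log N)$ classes. We show that each class has fewer than $2\rho$ indices.

Fix a class. For some $E>0$ and with $\gamma=2E/K$, all its indices satisfy
\[E\le\Psi(d_j,e_j)<2E,\qquad \ell(d_j)<\gamma,\qquad\ell(e_j)<\gamma.\]
Call an index $j$ \emph{left-good} if there are $\alpha\in\{\frac12,1\}$ and moves
\[p=\alpha d_j^++z,\qquad p'=-\alpha d_j^-+z'\]
such that $z$ and $z'$ are supported on items that end before $R_j$, and $\ell(p)+\ell(p')<\rho\gamma$. We claim that fewer than $\rho$ indices of the class fail to be left-good.

\emph{Case 1: the $d_j$ lie on inner groups.} Suppose that $\rho$ indices fail. Give each of them the vector that counts the items of each color in $d_i^+$. The same vector counts the items in $d_i^-$. The supports are disjoint, so all subset sums of these vectors lie in $\{0,\dots,N\}^c$. As $2^\rho>(N+1)^c$, two different subsets have the same sum. Removing their common part leaves disjoint sets $J$ and $J'$ with equal sums, not both empty. Let $j$ be the largest index in $J\cup J'$, and name the sets so that $j\in J$. Then
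\[p=\sum_{i\in J}d_i^+-\sum_{i\in J'}d_i^-,\qquad p'=-\sum_{i\in J}d_i^-+\sum_{i\in J'}d_i^+\]
are moves. Inner items of different ranges do not meet. So by \eqref{eq:add},
\[\ell(p)+\ell(p')=\sum_{i\in J\cup J'}\bigl(\ell(d_i^+)+\ell(-d_i^-)\bigr)=\sum_{i\in J\cup J'}\bigl(\ell(d_i)-M(d_i^+,d_i^-)\bigr)<\rho\gamma.\]
Thus $j$ is left-good, a contradiction.

\emph{Case 2: the $d_j$ lie on incoming groups of one color.} Let $y_i\ge1$ be the number of items in $d_i^+$. Suppose that $i<j$ and $y_j\le2y_i$, and put $\beta=y_j/(2y_i)\le1$. Then
\[p=\tfrac12d_j^+-\beta d_i^-,\qquad p'=-\tfrac12d_j^-+\beta d_i^+\]
are moves. Each is a difference of two nonnegative vectors of the same total mass, and each of those vectors lies on pairwise meeting items of our color. Hence $M(p,p)\ge0$ and $M(p',p')\ge0$. It follows that
\[\ell(p)+\ell(p')\le-g\cdot(p+p')=\tfrac12\ell(d_j)+\beta\ell(d_i)<\rho\gamma,\]
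so $j$ is left-good. Therefore $y_j$ more than doubles from each failing index to the next, and at most $1+\log N<\rho$ indices fail. This proves the claim.

By the mirror argument, all but fewer than $\rho$ indices are \emph{right-good}. For such an index there are $\alpha'\in\{\frac12,1\}$ and moves $q,q'$ with $\ell(q)+\ell(q')<\rho\gamma$. These moves equal $\alpha'e_j^+$ and $-\alpha'e_j^-$, respectively, apart from items that start after $R_j$.

If the class has at least $2\rho$ indices, some $j$ is both left-good and right-good. An item that ends before $R_j$ meets no item of $q$ or $q'$. An item that starts after $R_j$ meets no item of $p$ or $p'$. Also, $d_j$ and $e_j$ have disjoint supports. So $p+q$ and $p'+q'$ are moves, and
\[M(p,q)+M(p',q')=\alpha\alpha'\Psi(d_j,e_j)\ge E/4.\]
By \eqref{eq:add}, $\ell(p+q)+\ell(p'+q')<2\rho\gamma-E/4=0$. This contradicts Lemma~\ref{lem:move}.
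\end{proof}

\begin{corollary}\label{cor:blocks}
The set $[2N]$ can be partitioned into $O(\log^2N)$ calm ranges, each of size at most $N$.
\end{corollary}
\begin{proof}
A range of size one involves only one item, so it is calm. Sweep each half of $[2N]$ from left to right. From the current position, take the shortest range within the half that is not calm. Split it into its last position and the rest. Both parts are calm. If there is no such range, take all that remains of the half. Lemma~\ref{lem:calm} bounds the number of steps.
\end{proof}

\subsection{An Exact Algorithm}

Fix a partition as in Corollary~\ref{cor:blocks}, and call its parts \emph{blocks}. From now on all groups are groups of blocks. An item is \emph{short} if it is inner to a block, and \emph{long} otherwise. A long item lies in exactly one outgoing group and exactly one incoming group. Let $\Pi$ be the set of ordered pairs $(G,H)$ of opposed groups of one block in which $G$ is a side group.

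\begin{lemma}\label{lem:local}
Suppose that $a$ is supported on long items and sums to zero on every side group. Then $M(a,z)=\sum_{(G,H)\in\Pi}M(a_G,z_H)$ for every vector $z$.
\end{lemma}
\begin{proof}
For all items $u$ and $v$ we have
\[M_{uv}=B_{\chi(u)\chi(v)}\bigl(\ind{r_u>l_v}+\ind{r_v>l_u}-1\bigr).\]
Multiply by $a_uz_v$ and sum. The term $-1$ contributes nothing, since $a$ sums to zero on each color.

For the first indicator, fix $v$ and let $u$ run over an incoming group $G$ of a block $R$. If $l_v\notin R$, the indicator is constant on $G$, and the contribution is zero. If $l_v\in R$, then $v$ lies in a group opposed to $G$, and the indicator says exactly whether $u$ meets $v$. This gives the terms of $\Pi$ in which $G$ is incoming. In the same way, the second indicator gives the terms in which $G$ is outgoing.
\end{proof}

Order each incoming group by decreasing right endpoint, and each outgoing group by increasing left endpoint. If $(G,H)\in\Pi$ and $v\in H$, the items of $G$ that meet $v$ form a prefix of $G$. The next lemma shows that a few counts describe $x^*$ accurately on all prefixes, relative to the error of any current guess $x$. Put $\varepsilon=1/(50cK)$.

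\begin{lemma}\label{lem:advice}
Let $x\in\{0,1\}^U$. Each side group $G$ can be cut into $O(\log^2N)$ consecutive segments with the following property. Split each segment into two \emph{cells} according to the value of $x$. If $x'\in\{0,1\}^U$ has as many ones as $x^*$ in every cell, then every prefix $F$ of $G$ satisfies
\[\bigl|(x'-x^*)(F)\bigr|\le\varepsilon\sum_{u\in F}|x_u-x^*_u|.\]
\end{lemma}
\begin{proof}
Let $D$ be the set of items of $G$ on which $x$ and $x^*$ differ. Suppose that the segments formed so far contain $q$ elements of $D$. Take next the longest segment, possibly empty, with at most $\varepsilon q$ elements of $D$. If an item remains, make the next item a segment by itself. In that case $q$ grows to $q+\lfloor\varepsilon q\rfloor+1>(1+\varepsilon)q$. So there are $O(\varepsilon^{-1}\log N)=O(\log^2N)$ segments.

The vector $x'-x^*$ sums to zero on each segment. We may therefore assume that $F$ ends strictly inside a segment $Z$, and only $F\cap Z$ contributes. As $Z$ is not a singleton, $|D\cap Z|\le\varepsilon|D\cap F|$. On each cell $x$ is constant, so $x'$ and $x^*$ differ from $x$ in equally many places. Hence they differ from each other in at most $2|D\cap Z|$ places of $Z$. Half of these differences are positive and half are negative. Their sum over $F\cap Z$ thus has absolute value at most $|D\cap Z|$.
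\end{proof}

The \emph{advice} for $x$ consists of these segments and of the number of ones of $x^*$ in each cell. Suppose for now that we know the blocks, the number of items of each color that $x^*$ selects in each inner group, and the advice whenever we ask for it. Start from $x^0=0$. A \emph{round} computes $x^{t+1}$ from $x^t$ in two steps.
\begin{enumerate}
\item Choose the long items so as to maximize the linear function with coefficients $w+Mx^t$, subject to the cell counts in the advice for $x^t$.
\item With these long items fixed, choose the short items so as to maximize $f$, subject to the color counts of the inner groups.
\end{enumerate}
In Step 1, view a long item as an edge between its outgoing cell and its incoming cell. The step asks for a maximum weight subgraph with prescribed degrees in a bipartite multigraph. This is a minimum cost flow problem.

Step 2 splits into one instance of \textsc{Interval Selection} for each block, since short items of different blocks do not meet. The chosen long items only change the weights. Each of these instances has at most $N/2$ items.

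\begin{lemma}\label{lem:converge}
Let $T=\lceil\log(2N^2)\rceil+1$. Then $x^{T+1}$ is an optimal solution.
\end{lemma}
\begin{proof}
For the analysis, let the rounds go on forever. Write $d^t=x^t-x^*=a^t+b^t$, where $a^t$ is the long part and $b^t$ is the short part. For $t\ge1$, the restriction of $d^t$ to any group is a swap, and $x^t$ is feasible. Define
\[E(t,s)=\sum_{(G,H)\in\Pi}M(|a^t_G|,|d^s_H|),\qquad\Phi_j=\max_{t,s\ge j}E(t,s).\]
These are integers between $0$ and $2N^2$. We show that $\Phi_{j+1}\le\Phi_j/2$.

For $(G,H)\in\Pi$ and $v\in H$, apply Lemma~\ref{lem:advice} to the prefix of $G$ that meets $v$. Together with Lemma~\ref{lem:local}, this gives
\begin{equation}\label{eq:mix}
|M(a^{t+1},z)|\le\sum_{(G,H)\in\Pi}|M(a^{t+1}_G,z_H)|\le\varepsilon E(t,s)\qquad\text{whenever }|z|\le|d^s|.
\end{equation}

The long part of $x^*$ is feasible in Step 1, and $w+Mx^t=g+Md^t$. So $(g+Md^t)\cdot a^{t+1}\ge0$, and therefore
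\begin{equation}\label{eq:long}
-g\cdot a^{t+1}\le M(a^{t+1},d^t)\le\varepsilon E(t,t).
\end{equation}
The short part of $x^*$ is feasible in Step 2. So $\ell(a^{t+1}+b^{t+1})\le\ell(a^{t+1})$, and \eqref{eq:add} gives
\begin{equation}\label{eq:short}
\ell(b^{t+1})\le M(a^{t+1},b^{t+1})\le\varepsilon E(t,t+1).
\end{equation}
Let $\Lambda_{t+1}$ be the sum of $\ell(d^{t+1}_G)$ over all groups $G$. Its terms are nonnegative.Each long item lies in two side groups, on which the loss is linear, and different inner groups do not interact. Hence for $t\ge j$,
\[\Lambda_{t+1}=-2g\cdot a^{t+1}+\ell(b^{t+1})\le3\varepsilon\Phi_j.\]

Now let $t,s\ge j$. For any two vectors we have $M(|d|,|e|)=2\Psi(d,e)-M(d,e)$. Apply this to each term of $E(t+1,s+1)$. The blocks are calm, and each group is opposed to at most $2c$ others. Using \eqref{eq:mix} for the remaining terms, we obtain
\[E(t+1,s+1)\le4cK(\Lambda_{t+1}+\Lambda_{s+1})+\varepsilon E(t,s+1)\le(24cK+1)\varepsilon\Phi_j\le\Phi_j/2.\]

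It follows that $\Phi_T=0$. Write $a=a^{T+1}$ and $b=b^{T+1}$. By \eqref{eq:mix}, $M(a,a)=M(a,b)=0$. By \eqref{eq:long} and \eqref{eq:short}, $\ell(a+b)=-g\cdot a+\ell(b)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Instances of constant size are solved by exhaustive search. Otherwise we try all possibilities for the blocks, the inner counts and the advice of the first $T+1$ rounds. Step 2 is solved by recursion, which is exact by induction on $N$. We abandon a guess if one of its steps is infeasible, and we return the best feasible solution found. By Lemma~\ref{lem:converge}, one guess yields an optimum.

There are $O(\log N)$ rounds, $O(\log^2N)$ side groups, and $O(\log^2N)$ segments in each group. A guess thus consists of $O(\log^5N)$ integers of size at most $2N$, so there are $2^{O(\log^6N)}$ guesses. Each requires polynomial time and $O(\log^3N)$ recursive calls on at most $N/2$ items. A weight changes by an integer of size at most $N$ in each call. The recursion has depth $O(\log N)$, which gives the stated bound.
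\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The items are the voters and the candidates. Use one color for the voters and one for each type of candidate. Let $B$ be $1$ exactly between the voter color and a candidate color. For a committee $X$ and a set $V^*$ of $n'$ voters,
\[A:=\tfrac12M(x,x)=\sum_{i\in V^*}|X\cap S_i|.\]
The total score is $m^*n'-A$ for disapproval and $m^*n'-2A$ for net disapproval. For minisum it is $m^*n'+\sum_{i\in V^*}|S_i|-2A$. So for minisum we give voter $i$ the weight $-|S_i|/2$, and all other weights are zero. Apply Theorem~\ref{thm:general} for every $n'\ge n^*$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:minisum}, \ref{thm:quota} and~\ref{thm:bisection}]
For the algorithm in Theorem~\ref{thm:bisection}, use one color, $B=1$, the budget $N/2$ and the weights $w_u=-\deg(u)/2$. Then $2f(x)$ equals $N/2$ minus the number of cut edges.

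By Lemmas~\ref{lem:clique}--\ref{lem:quota}, a polynomial time algorithm for any of the problems solves \textsc{Clique} in time $2^{O(k^2)}\nu^{O(1)}$. This implies \FW.

Now assume SH. Split a 3-CNF formula with $L$ clauses into $k\le L$ parts of nearly equal size. Make a vertex for each part and each satisfying assignment to the variables of that part. Join consistent assignments from different parts. The graph has $k\,2^{O(L/k)}$ vertices, and it has a clique of size $k$ exactly when the formula is satisfiable.

With $k=\lceil\sqrt L\rceil$, Lemmas~\ref{lem:clique}--\ref{lem:bisection} produce instances of size $2^{O(\sqrt L)}$. An algorithm with running time $2^{O(\log^{2-\delta}N)}$, where we may assume $\delta<1$, would then solve 3-SAT in time $2^{O(L^{1-\delta/2})}$. With $k=\lceil L^{1/3}\rceil$, Lemma~\ref{lem:quota} produces instances of size $2^{O(L^{2/3})}$, so polynomial time is impossible there too.

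Finally, all these problems lie in \NP{} and have quasi-polynomial algorithms. If one of them were \NP-hard, 3-SAT would have a quasi-polynomial algorithm, contrary to SH.
\end{proof}

\section{Concluding Remarks and Future Directions}\label{sec:conclusions}

The restriction to one interval per vote is essential for Theorem~\ref{thm:alg}, unless \NP{} has quasi-polynomial algorithms. One of the reductions from \textsc{Clique} in~\cite{DMN} runs in polynomial time and produces votes of size two. So $s$-\textsc{Outliers} is already \NP-hard when every vote is a union of two intervals.

Theorem~\ref{thm:general} leaves room for other variants. The second form of disapproval in~\cite{DMN}, namely $|S\setminus X|$, is obtained by giving voter $i$ the weight $-|S_i|$. Any fixed number of candidate types can be handled with more colors. The same goes for any fixed number of voter groups with separate outlier budgets.

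\paragraph{Future Directions} Two gaps remain. First, for minisum on CI elections and for \textsc{Minimum Bisection} on interval graphs, the best exponent of $\log N$ lies between $2$ and $7$ under SH. We have not determined it.

Second, without a quota we have no lower bound for disapproval or net disapproval, or for minisum on VI elections. These cases are not \NP-hard under SH, but we do not know whether they are in $\mathsf P$. Our reductions need short intervals that hold the chunks together and long intervals that link them, with different thresholds. In the remaining cases all intervals on one side compete against the same threshold, so a lower bound would seem to need a new idea.

\begin{thebibliography}{99}
\bibitem{ABMR} R.~Adhikary, K.~Bose, S.~Mukherjee and B.~Roy. Complexity of maximum cut on interval graphs. arXiv:2006.00061, 2020.
\bibitem{AS} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
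\bibitem{AMPR} M.~Alimi, T.~M\"omke, A.~Popa and M.~Ruderer. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889, 2026.
\bibitem{AKK} S.~Arora, D.~Karger and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{ALSV} D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin and A.~Vetta. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067, 2026.
\bibitem{BL} K.~Booth and G.~Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. \emph{J. Comput. Syst. Sci.} 13, 1976.
\bibitem{BLL} C.~Boucher, C.~Lo and D.~Lokshtanov. Outlier detection for DNA fragment assembly. arXiv:1111.0376, 2011.
\bibitem{CP} D.~Corneil and Y.~Perl. Clustering and domination in perfect graphs. \emph{Discrete Appl. Math.} 9, 1984.
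\bibitem{DMN} P.~Dey, N.~Misra and Y.~Narahari. On choosing committees based on approval votes in the presence of outliers. arXiv:1511.04190, 2015.
\bibitem{DM} J.~D\'iaz and G.~Mertzios. Minimum bisection is NP-hard on unit disk graphs. arXiv:1404.0117, 2014.
\bibitem{DF} R.~Downey and M.~Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. \emph{Theor. Comput. Sci.} 141, 1995.
\bibitem{EL} E.~Elkind and M.~Lackner. Structure in dichotomous preferences. \emph{IJCAI}, 2015.
\bibitem{GBSF} M.~Godziszewski, P.~Batko, P.~Skowron and P.~Faliszewski. An analysis of approval-based committee rules for 2D-Euclidean elections. \emph{AAAI}, 2021.
\bibitem{KBFKK} B.~Kusek, R.~Bredereck, P.~Faliszewski, A.~Kaczmarczyk and D.~Knop. Bribery can get harder in structured multiwinner approval election. arXiv:2209.00368, 2022.
\bibitem{LG} H.~Liu and J.~Guo. Parameterized complexity of winner determination in minimax committee elections. \emph{AAMAS}, 2016.
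\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{Non} T.~Nonner. PTAS for densest $k$-subgraph in interval graphs. \emph{Algorithmica} 74, 2016.
\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. \emph{J. Comput. Syst. Sci.} 53, 1996.
\bibitem{Pet} D.~Peters. Single-peakedness and total unimodularity: new polynomial-time algorithms for multi-winner elections. \emph{AAAI}, 2018.
\bibitem{RW} R.~Rudolf and G.~Woeginger. The cone of Monge matrices: extremal rays and applications. \emph{Math. Methods Oper. Res.} 42, 1995.
\bibitem{SH} R.~Stearns and H.~Hunt III. Power indices and easier hard problems. \emph{Math. Systems Theory} 23, 1990.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
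\emph{A grid of variables.} We use the standard encoding of a clique by a $k\times k$ grid of vertex pairs. Number the cells $t=1,\dots,k^2$ row by row. Identify $z\in[\nu^2]$ with a pair $(u(z),v(z))$ of vertices, in lexicographic order. A pair is \emph{legal} in a diagonal cell if its vertices are equal, and in any other cell if they are adjacent.

Cell $t$ has two variables $z_{2t-1},z_{2t}\in[\nu^2]$, so there are $r=2k^2$ variables. Put $\delta_t=z_{2t-1}+z_{2t}-\nu^2-1$. Let $F$ be the sum of the following terms:
\begin{itemize}
\item $-3\nu^2\delta_t^2-\ind{z_{2t-1}\text{ is not legal in cell }t}$, for every cell $t$;
\item $-\bigl(u(\nu^2+1-z_{2t})-u(z_{2t+1})\bigr)^2$, for every cell $t$ outside the last column;
\item $-\ind{v(z_{2t-1})\ne v(z_{2t+2k-1})}-2\delta_tz_{2t+2k-1}$, for every cell $t$ outside the last row.
\end{itemize}
If $\delta_t\ne0$, then $3\nu^2\delta_t^2>|2\delta_tz_{2t+2k-1}|$. So $F\le0$. Equality holds exactly when all $\delta_t$ vanish, all pairs are legal, $u$ is constant along rows and $v$ is constant along columns. This is possible exactly when there is a clique of size $k$.

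The terms in two variables are Monge. For the second item, this is because $u$ is nondecreasing, so that the cross term is a positive multiple of a nonincreasing function times a nondecreasing one. Thus \eqref{eq:monge} holds over the domain $[\nu^2]$, and $c^{ij}_{ab}$ vanishes unless $j-i\in\{1,2k-1,2k\}$.

\emph{Two thresholds.} Take the chunks and the budget $\kappa$ for $r$ variables with domain $[\nu^2]$. We use tests with the thresholds $\theta_1=1$ and $\theta_2=2k\cdot2^r$ only, together with integer weights on the points. On the sets $X_z$, any integer function of one variable can be expressed by weights on the first points of the chunks.

Consider the test from the start of $C_{i,a}$ to the end of $C_{j,b}$. Give it the threshold $\theta_1$ if $j-i=1$, and $\theta_2$ if $j-i\in\{2k-1,2k\}$. Let $\eta$ be its threshold minus $\sum_{i<q<j}s_q$. Any $2k-1$ different numbers $s_q$ sum to less than $\theta_2$, and any $2k$ of them sum to more. So $0<\eta<s_i+s_j$ in all three cases.

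Put $\alpha=\ind{z_i\ge a}$ and $\beta=\ind{z_j\le b}$. The value of the test on $X_z$ is $(s_i\alpha+s_j\beta-\eta)_+$. This equals $\omega\alpha\beta$ plus functions of one variable, where
\[\omega=\min(\eta,s_i,s_j,s_i+s_j-\eta)\in[1,2^{r+1}).\]
Let $Z$ be $2^{r+1}$ times the number of nonzero coefficients $c^{ij}_{ab}$. Use $\lceil Zc^{ij}_{ab}/\omega\rceil$ copies of the test, and correct the terms in one variable by weights. Then $X_z$ has value $Z(F(z)+C)$ plus a rounding error in $[0,Z)$.

Next, let $W$ exceed twice the sum of all absolute weights and of the sizes of all tests so far. For each two consecutive points $p,p+1$ of a chunk, add $2W$ copies of the test $(\{p,p+1\},\theta_1)$, and subtract $W$ from both weights. This contributes $-W$ if exactly one of the two points is chosen, and $0$ otherwise. So every optimal set is a union of chunks, and hence is some $X_z$. The optimum is at least $ZC$ exactly when there is a clique. Since the budget is exact, we may add a constant to all weights $w_p$ to make them nonnegative, and adjust the target.

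\emph{The election.} The voters are, in this order, a voter $o$, the points, a voter $o'$, and a set $O$ of $\theta_2$ voters. All voters other than the points are \emph{special}. The candidates are as follows.
\begin{itemize}
\item A test with threshold $\theta_i$ becomes a candidate of type $i$, approved by the points of its interval.
\item For each point $p$ there are $\pi_p$ pairs of candidates of type 1. In each pair, one is approved by the voters from $o$ to $p$, and the other by the voters from $p$ to $o'$. For minisum, $\pi_p=2w_p+t_p$, where $t_p$ is the number of tests containing $p$. For the other two rules, $\pi_p=w_p$.
\item Let $h$ be the number of candidates so far, and put $Y=4h$. There are $Y$ \emph{dummies} of type 1 approved only by $o$, another $Y$ of type 1 approved only by $o'$, and $Y$ of type 2 approved exactly by $O$.
\end{itemize}
This election is VI. There are $2Y$ seats of type 1 and $Y$ seats of type 2, and $n^*=\kappa+\theta_2+2$.

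Every committee has $12h$ members and omits exactly $h$ candidates. So a special voter approves between $3h$ and $5h$ members and at most $h$ others, while a point approves at most $h$ candidates in all. Under each rule, every score is therefore positive, and every special voter has a smaller score than every point. An optimal solution thus keeps the special voters and a set $X$ of exactly $\kappa$ points.

For fixed $X$, the best committee maximizes the number $A$ of approvals from the kept voters. A dummy of type $i$ has $\theta_i$ such approvals, and there are exactly enough dummies to fill the seats. So any other candidate of type $i$ with $a$ approvals raises the maximum of $A$ by $(a-\theta_i)_+$. A pair of candidates for $p$ raises it by $\kappa+\ind{p\in X}$. Up to a constant, the maximum of $A$ is the value of the tests on $X$ plus $\sum_{p\in X}\pi_p$. This proves the lemma for disapproval and net disapproval.

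For minisum we maximize $A$ minus half the total size of the kept votes. The vote of $p$ has size $t_p+\pi_p+\sum_q\pi_q$. So up to a constant, the net weight of $p$ is $\pi_p-(t_p+\pi_p)/2=w_p$, as required. All numbers in the construction are bounded by $2^{O(k^2)}\nu^{O(1)}$, and so is its running time.
\end{proof}

\end{document}
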